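# The Number of Labels Needed for Consistent Generalized Bayes Quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Bayes quantification learning (GBQL) estimates the prevalences of $C$ classes from a classifier's predictions on $N$ unlabeled cases, using $n$ labeled cases to correct for misclassification. The method is meant for $n\ll N$, but its identifiability and consistency theory needs $n$ proportional to $N$, fixed $C$, and an interior true parameter. We remove these restrictions and find the exact condition for consistency. Suppose that the priors are uniform, the labels are exact and balanced, $C\ge4$, $n\ge C^2$ and $N/n\to\infty$. Then the posterior is uniformly consistent over well-conditioned problems if and only if $n/\{C^3\log(N/n)\}\to\infty$. In particular, adding unlabeled data can destroy consistency, even for a perfect classifier. Sufficiency follows from a finite-sample bound that also covers uncertain labels and singular misclassification matrices. Down-weighting the unlabeled loss lowers the requirement to $n/C^2\to\infty$, which no procedure can improve.

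## 1 Introduction

A classifier is often applied to a population in order to learn how common each class is. Averaging its predictions gives a biased answer. If $p$ is the prevalence vector and row $i$ of a matrix $M$ is the mean prediction for class $i$, then the average prediction estimates $M'p$. Quantification methods estimate $M$ from labeled cases and solve for $p$ (Forman, 2005; Lipton et al., 2018).

Datta et al. (2021) placed both steps in one Bayesian model. Fiksel, Datta, Amouzou and Zeger (2022) extended it to GBQL, in which both predictions and labels may be probability vectors. Their central theorem says that the combined loss identifies $(M,p)$, and posterior consistency follows from it. They assume that $C$ is fixed, that all entries of $M$ and $p$ are positive, that $M$ is nonsingular, and that the labels have mass near every vertex of the simplex. The theorem also needs $\lim n/N>0$, since otherwise the labeled loss vanishes from the normalized limit.

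The closest later results that we know also fix the number of classes and take an interior parameter. Ziegler and Czyż (2024) prove consistency of the posterior mode for categorical predictions, and Kimura (2025) studies contraction under logistic-normal priors. Dussap et al. (2023) give finite-sample bounds for moment matching with exact labels, which do not apply to the joint posterior. None of these results determines how many labels that posterior needs.

Our main result is that the threshold is $C^3\log(N/n)$. For fixed $C$, this replaces the requirement $n\asymp N$ by $n/\log N\to\infty$, and the new condition cannot be weakened. Along the way we obtain a necessary and sufficient condition for the identifiability conclusion of Fiksel et al., and a concentration bound that holds at every parameter and sample size. Our second contribution is a change of one weight in the loss that saves the whole factor $C\log(N/n)$.

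Section 2 describes the method and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Supplement.

## 2 Method

### 2.1 Loss function and Gibbs posterior

Let $\Theta$ be the closed set of pairs $\theta=(M,p)$, where $p$ and the rows $M_{1*},\dots,M_{C*}$ are probability vectors in $\mathbb R^C$. Every case $r$ in the unlabeled set $\mathcal U$ or the labeled set $\mathcal L$ has a prediction $a_r$, which is a probability vector. A labeled case also has a probability vector $b_r$ describing belief about its class. The labels are *exact* if every $b_r$ is one of the unit vectors $e_1,\dots,e_C$. We condition on the $b_r$.

Put $q=M'p$. Let $\mu_r(\theta)=q$ for $r\in\mathcal U$ and $\mu_r(\theta)=M'b_r$ for $r\in\mathcal L$. Our only standing assumption is that, for some $\theta^0=(M^0,p^0)\in\Theta$,

$$\text{the } a_r \text{ are independent and } Ea_r=\mu_r(\theta^0). \tag{1}$$

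For a prior $\Pi$ and a learning rate $\alpha>0$, the GBQL loss and posterior are

$$\ell(\theta)=\sum_{r\in\mathcal L\cup\mathcal U}D_{KL}(a_r\|\mu_r(\theta)),\qquad \nu(d\theta)\propto e^{-\alpha\ell(\theta)}\,\Pi(d\theta).$$

A *Dirichlet prior* gives independent Dirichlet laws to $p$ and the rows of $M$. In the *balanced setting*, these laws are uniform, $\alpha=1$, the labels are exact with $m=n/C$ in each class, $m\ge C\ge4$, and $N\ge n$.

### 2.2 Down-weighting the unlabeled data

In the balanced setting, let $\tilde\nu$ be the posterior obtained when the terms of $\ell$ with $r\in\mathcal U$ are multiplied by $m/N$. The whole unlabeled set then has the weight of one labeled class. Tempering one data source is an established idea (Carmona and Nicholls, 2020), and Song et al. (2025) cut the feedback from unlabeled data entirely in verbal autopsy calibration.

## 3 Theory

Two numbers replace the positivity and separability assumptions of Fiksel et al. With $G=\sum_{r\in\mathcal L}b_rb_r'$, define

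$$m=\frac1{\max_i(G^{-1})_{ii}},\qquad \sigma=\inf_{p\ne p^0}\frac{\|M^{0\prime}(p-p^0)\|_1}{\|p-p^0\|_1},$$

where $m=0$ if $G$ is singular, and the infimum is over probability vectors.

The number $m\le n$ is an effective count of labels per class. For exact labels it is the smallest class size. The number $\sigma\le1$ is positive exactly when $p^0$ is the only probability vector solving $M^{0\prime}p=q^0$, where $q^0=M^{0\prime}p^0$. This is because the cone of feasible directions at $p^0$ is closed. Nonsingularity of $M^0$ is sufficient for $\sigma>0$, but not necessary.

Let $h^2(x,y)=\sum_j(\sqrt{x_j}-\sqrt{y_j})^2$, and write

$$\Lambda(\theta)=\ell(\theta)-\ell(\theta^0),\qquad H^2(\theta)=\sum_{r\in\mathcal L\cup\mathcal U} h^2(\mu_r(\theta),\mu_r(\theta^0)).$$

**Proposition 1 (Identifiability).**

*(i) For every $t>0$, with probability at least $1-e^{-t}$,*
$$\Lambda(\theta)\ge H^2(\theta)/24-12C^2-8t\quad\text{for all }\theta\in\Theta.$$

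*(ii) Fix $C$ and $\theta^0$. Let $N\to\infty$, $n/N\to\xi\in(0,\infty)$ and $G/n\to\Gamma$. Put $\mathcal I=\{\theta:M'p=q^0,\ \Gamma M=\Gamma M^0\}$. For every $\epsilon>0$ there is $\kappa>0$ such that, almost surely for all large $N$, we have $\Lambda\ge\kappa N$ outside the $\epsilon$-neighborhood of $\mathcal I$. If $\theta^0$ is in the support of $\Pi$, the posterior mass of this neighborhood tends to one almost surely.*

For i.i.d. beliefs, $\Gamma=E(bb')$ and $\Lambda$ vanishes on $\mathcal I$. So the conclusion of Theorem 1 of Fiksel et al. holds if and only if $\mathcal I=\{\theta^0\}$. It suffices that $\Gamma$ be nonsingular and $\sigma>0$. This allows beliefs that stay away from the vertices. It also allows zeros in $M^0$, as in their main simulation.

When $n\ll N$, identifiability no longer guarantees consistency. Fix $\sigma_0\in(0,1/3]$. We call a sequence of posteriors *uniformly consistent* if

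$$\sup E\,\nu(\|p-p^0\|_1>\epsilon)\to0\quad\text{for every }\epsilon>0,$$

where the supremum is over all data distributions satisfying (1) with $\sigma\ge\sigma_0$.

**Theorem 1 (Posterior consistency).** *Consider any sequence of balanced settings with $N/n\to\infty$. The number of classes may be fixed or may grow. The GBQL posterior is uniformly consistent if and only if*

$$\frac{n}{C^3\log(N/n)}\to\infty. \tag{2}$$

*If (2) fails, then along a subsequence there are parameters with nonsingular $M^0$ and $\sigma=\sigma_0$ at which the posterior mass of a ball of fixed radius around $p^0$ tends to zero in probability.*

The next two subsections give finite-sample forms of the two directions.

### 3.1 Finite-sample concentration rate

Let $q_*=\min_jq^0_j$. Reading $1/0$ as $\infty$, put

$$\rho=\min\Big\{n+N,\ \ 1+\frac N{\sigma^2m},\ \ \frac n{mq_*}\Big\}.$$

If the labels are exact, include $1+N/(Cm)$ as a fourth term in the minimum.

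**Theorem 2 (Posterior concentration rate).** *Take a Dirichlet prior with all hyperparameters in $[1,A]$. There is a constant $K$, depending only on $\alpha$, with the following property. For $t>0$ let $R=K\{AC^2\log(2\rho)+t\}$. With probability at least $1-2e^{-t}$, we have $\nu(H^2>R)\le e^{-t}$. Every $\theta$ with $H^2(\theta)\le R$ satisfies*

$$\max_i\|M_{i*}-M^0_{i*}\|_1\le2\sqrt{\frac Rm},\qquad \|p-p^0\|_1\le\frac2\sigma\sqrt{\frac Rm+\frac RN}.$$

The finite-sample theorem of Fiksel et al. bounds a Rényi-type divergence, at an interior parameter and for $\alpha<1$. Theorem 2 bounds the error in the parameter itself, for every $\alpha>0$, with a constant that does not depend on $\theta^0$ or $C$.

The proof compares the prior masses of large and small neighborhoods, as in Ghosal et al. (2000) and Birgé (2015). The difficulty is that $M'p$ is bilinear, so for large $N$ these neighborhoods are thin and curved. Each term in $\rho$ comes from a different map of a large neighborhood into a small one.

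### 3.2 A matching lower bound

**Theorem 3 (Lower bound).** *For $C\ge4$ and $\sigma,\epsilon\in(0,1/2]$ there is a parameter $\theta^0$, with nonsingular $M^0$ and the given value of $\sigma$, that has the following property. In the balanced setting, put $L=\log\{\epsilon N/(2n)\}$ and suppose that*

$$36m\sigma^2\epsilon^2+C\log(256m)\le C^2L/32. \tag{3}$$

*Then for every data distribution satisfying (1), with probability at least $1-576/(CL)-e^{-L}$,*

$$\nu(\|p-p^0\|_1\le\epsilon/4)\le e^{-C^2L/64}.$$

If $N\ge\max\{n^2,(256m)^{256/C}\}$, then (3) holds with $\epsilon=\min\{1/2,\ C\sqrt{(\log N)/m}/(96\sigma)\}$. In this range the rate for $p$ in Theorem 2 is therefore sharp in all of $C$, $m$, $N$ and $\sigma$, up to an absolute constant.

The informal reason is as follows. Suppose that $l$ classes are never predicted in $\mathcal U$. Then each class $i$ must have either $l$ tiny entries in its row of $M$, or one tiny prevalence $p_i$. The second option costs less prior volume. So the posterior tends to empty all classes but one, and to let the remaining row imitate $q^0$. Only the $m$ labels of that class resist. A similar volume comparison empties redundant components of overfitted mixtures (Rousseau and Mengersen, 2011). Here it empties classes that are present.

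For a fixed parameter, the behavior depends on the zeros of $q^0$.

**Corollary 1.** *Fix $C$ and $\theta^0$ with $\sigma>0$. Let $n\to\infty$ with $N\ge n$ and $m/n$ bounded away from zero.*

*(i) Under any Dirichlet prior, the posterior contracts to $\theta^0$ at rate $\sqrt{(\log N)/n}$.*

*(ii) If the hyperparameters are at least one, it contracts at rate $\sqrt{\log(2N/n)/n}$. If also $q_*>0$, it contracts at rate $n^{-1/2}$, however large $N$ is.*

*(iii) In the balanced setting, suppose that $q^0$ has at least two zeros and $p^0$ has at least two positive entries. There is $c>0$ such that, if $n\le c\log N$, the posterior mass of a fixed neighborhood of $p^0$ tends to zero in probability.*

Part (iii) applies to the perfect classifier $M^0=I$ with $p^0=(1/2,1/2,0,0)'$.

### 3.3 Down-weighted GBQL

**Theorem 4.** *Along any sequence of balanced settings, $\tilde\nu$ is uniformly consistent if $n/C^2\to\infty$, whatever the size of $N$. If $n/C^2\not\to\infty$, no data-dependent distribution for $p$ is uniformly consistent.*

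The second statement is a standard application of Assouad's method. Together with Theorem 1, the result shows that giving full weight to the unlabeled loss multiplies the required number of labels by $C\log(N/n)$.

## 4 Discussion

For a fixed number of classes, GBQL is consistent with far fewer labels than the earlier theory required. In the worst case it nevertheless needs more labels than the problem itself does, and down-weighting closes the gap. The failures occur at boundary parameters, so they do not contradict the theorems of Fiksel et al.

The lower bounds and Theorem 4 are proved only in the balanced setting. For shrinkage priors with hyperparameters below one, only Proposition 1 and Corollary 1(i) apply. We have not optimized constants, and we do not address asymptotic normality or interval coverage at the boundary.

# Supplementary Material

## S1 Proofs

We use the following standard facts. The function $h$ is a metric, $h^2$ is jointly convex, and

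$$h^2(x,y)\le\|x-y\|_1\le2h(x,y),\qquad h^2(x,y)\le D_{KL}(x\|y)\le\sum_j\frac{(x_j-y_j)^2}{y_j}.$$

Write $\Delta=M-M^0$ and $\delta=p-p^0$. Split $H^2=H_{\mathcal L}^2+H_{\mathcal U}^2$ according to the two samples. With inequalities read entrywise, define

$$\mathcal B(R)=\{H^2\le R\},\qquad \mathcal B^+(R)=\mathcal B(R)\cap\{M\ge M^0/2,\ q\ge q^0/2\}.$$

Let $\theta_s=(1-s)\theta^0+s\theta$ and $\Theta_s=\{\theta_s:\theta\in\Theta\}$. The unlabeled mean at $\theta_s$ is

$$q_s=(1-s)q^0+sq-s(1-s)\Delta'\delta. \tag{S1}$$

Every mean vector at $\theta_s$ is at least $(1-s)^2$ times its true value, and so is within $4s$ of it in $\ell_1$. Hence

$$\Theta_s\subset\mathcal B^+(4s(n+N))\quad\text{for }s\le1/4. \tag{S2}$$

The first lemma reduces compositional predictions to categorical ones. The linear statistic in its proof is the one used by Ryu and Wornell (2024).

**Lemma S1.** *Define $\Lambda$ and $H$ using arbitrary probability vectors $\mu_r$ in place of $\mu_r(\theta)$, and let $\mu_r^0=\mu_r(\theta^0)$. Then $Ee^{-\Lambda/2}\le e^{-H^2/2}$. If $\mu_r\ge\mu_r^0/2$ for all $r$, then $Ee^{\Lambda}\le e^{6H^2}$.*

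*Proof.* Fix $r$ and drop it from the notation. Almost surely $a_j=0$ whenever $\mu^0_j=0$. Over the other coordinates, the weighted AM–GM inequality gives

$$E\prod_j(\mu_j/\mu_j^0)^{ua_j}\le\sum_j\mu_j^0(\mu_j/\mu^0_j)^u.$$

For $u=1/2$ the right side is $1-h^2(\mu,\mu^0)/2$. For $u=-1$ and $\mu\ge\mu^0/2$ it is

$$1+\sum_{j:\mu_j>0}\frac{(\mu_j-\mu_j^0)^2}{\mu_j}\le1+(1+\sqrt2)^2h^2(\mu,\mu^0).$$

Multiply over $r$. ∎

**Lemma S2.** *We have $\max_i\|\Delta_{i*}\|_1\le2H_{\mathcal L}/\sqrt m$ and*
$$\sigma\|\delta\|_1\le\|q-q^0\|_1+\max_i\|\Delta_{i*}\|_1\le2H\sqrt{1/m+1/N}.$$

*Proof.* Assume $m>0$. Let $z$ be the sign vector of $\Delta_{i*}$ and let $x=\Delta z$. By Cauchy–Schwarz,

$$\|\Delta_{i*}\|_1^2=x_i^2\le(G^{-1})_{ii}\,x'Gx\le\frac1m\sum_{r\in\mathcal L}\|\Delta'b_r\|_1^2\le\frac{4H_{\mathcal L}^2}m.$$

The second claim follows from $M^{0\prime}\delta=q-q^0-\Delta'p$ and $\|q-q^0\|_1\le2H_{\mathcal U}/\sqrt N$. ∎

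**Lemma S3.** *Take the prior of Theorem 2 and let $W=AC(C+1)$. For all $R,\lambda\ge1$,*
$$\Pi(\mathcal B(\lambda R))\le(4000\lambda\rho^2)^W\,\Pi(\mathcal B^+(R)).$$

*Proof.* On one simplex, the map $x\mapsto(1-s)x^0+sx$ multiplies volume by $s^{C-1}$. It multiplies the Dirichlet density by at least $s^{(A-1)C}$. So it multiplies probability by at least $s^{AC}$, and $\theta\mapsto\theta_s$ multiplies prior mass by at least $s^W$. We treat the terms of $\rho$ in turn.

*Case 1: $\rho=n+N$.* Use (S2) with $s=1/(4\rho)$.

*Case 2: $\rho=1+N/(\sigma^2m)$.* Lemma S2 gives

$$N\|\Delta'\delta\|_1\le4H^2\sqrt{\frac N{\sigma^2m}\Big(1+\frac Nm\Big)}\le4\rho H^2.$$

By convexity, (S1) and the triangle inequality,

$$H^2(\theta_s)\le sH_{\mathcal L}^2+2sH_{\mathcal U}^2+2sN\|\Delta'\delta\|_1\le10s\rho H^2(\theta).$$

With $s=1/(10\lambda\rho)$, the map $\theta\mapsto\theta_s$ sends $\mathcal B(\lambda R)$ into $\mathcal B^+(R)$.

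*Case 3: exact labels and $\rho=1+N/(Cm)$.* We contract each block by its own factor. Put

$$s=\frac1{4\lambda},\qquad s_0=\frac s{1+N/m},\qquad s_i=\frac s{1+Np_i^0/m},$$

and define $\tilde\theta$ by $\tilde p=p^0+s_0\delta$ and $\tilde M_{i*}=M^0_{i*}+s_i\Delta_{i*}$. Let $h_i=h(M_{i*},M_{i*}^0)$, so that $m\sum_ih_i^2\le H_{\mathcal L}^2$. Joint convexity gives $H_{\mathcal L}^2(\tilde\theta)\le sH^2$ and

$$Nh^2(\tilde M'p^0,q^0)\le N\sum_ip_i^0s_ih_i^2\le sH^2.$$

It also gives $h(\tilde M'p,q)\le\max_ih_i\le H_{\mathcal L}/\sqrt m$. By the triangle inequality, $Nh^2(\tilde M'p,q^0)\le(1+N/m)H^2$.

Since $\tilde M'\tilde p=(1-s_0)\tilde M'p^0+s_0\tilde M'p$, we obtain $H^2(\tilde\theta)\le3sH^2(\theta)$. Thus $\mathcal B(\lambda R)$ is sent into $\mathcal B^+(R)$. Both $1+N/m$ and $\prod_i(1+Np_i^0/m)$ are at most $\rho^C$, by Bernoulli's inequality and AM–GM. The loss of prior mass is therefore at most $\prod_{i=0}^Cs_i^{-AC}\le(4\lambda\rho^2)^W$.

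*Case 4: $\rho=n/(mq_*)$.* We widen the neighborhood in the $q$ directions, contract it, and undo the widening.

Work in the interior of $\Theta$, which has prior mass one. Use the coordinates $(Q,q)$, where $Q_{ij}=p_iM_{ij}/q_j$. The vector $q$ and the columns of $Q$ range freely over open simplices. For the table $J_{ij}=p_iM_{ij}=Q_{ij}q_j$ we have

$$dJ=\prod_ip_i^{C-1}\,dp\,dM=\prod_jq_j^{C-1}\,dq\,dQ.$$

So the prior density in these coordinates is the original density times $\prod_jq_j^{C-1}/\prod_ip_i^{C-1}$.

Let $|q|_*=\max_j|q_j/q_j^0-1|$. Then $h(q,q^0)\le|q|_*$ and $\|q-q^0\|_1\le|q|_*\le\|q-q^0\|_1/q_*$.

Let $D_\kappa$ keep $Q$ fixed and replace $q$ by $q^0+\kappa(q-q^0)$. Suppose that $|q|_*\le\eta\le1/10$ both before and after this change, and put $w=(1+\eta)/(1-\eta)$. Each $q_j$ and $p_i$ changes by a factor in $[w^{-1},w]$, and each $M_{ij}$ by a factor in $[w^{-2},w^2]$. On such points:

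- $H_{\mathcal L}$ changes by at most $(w-1)\sqrt n\le3\eta\sqrt n$.
- Each entry of $M$ keeps at least $2/3$ of its value.
- The density changes by a factor of at most $w^{2W}\le e^W$, so prior mass is multiplied by at least $e^{-W}\kappa^{C-1}$.

Now put $R'=\lambda R$ and

$$\eta_0=\frac{2\sqrt{R'/N}}{q_*},\qquad \eta_1=\frac{\min\{1,\sqrt{R'/n}\}}{10},\qquad \kappa=\max\Big\{1,\frac{\eta_1}{\eta_0}\Big\},\qquad s=\frac1{500\lambda\rho^2}.$$

For $\theta\in\mathcal B(R')$ we have $|q|_*\le\eta_0$. Define $\theta^{(1)}=D_\kappa\theta$, $\theta^{(2)}=(\theta^{(1)})_s$ and $\theta^{(3)}=D_{1/\kappa}\theta^{(2)}$. Either $\kappa=1$ and both dilations are the identity, or $\kappa\eta_0=\eta_1\le1/10$ and the three properties above are available.

After the first step, $|q^{(1)}|_*\le\kappa\eta_0$ and $H_{\mathcal L}(\theta^{(1)})\le2\sqrt{R'}$. By Lemma S2, each row of $M^{(1)}-M^0$ has $\ell_1$ norm at most $\min\{2,4\sqrt{R'/m}\}\le40\eta_1\sqrt{n/m}$. Hence (S1) gives

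$$|q^{(2)}|_*\le\frac s{q_*}\Big(\kappa\eta_0+80\eta_1\sqrt{n/m}\Big)\le\omega\kappa\eta_0,\qquad\text{where }\omega=81s\rho<1.$$

After the last step, $|q^{(3)}|_*\le\omega\eta_0$, and so

$$H_{\mathcal U}(\theta^{(3)})\le2\omega\rho\sqrt{R'},\qquad H_{\mathcal L}(\theta^{(3)})\le2\sqrt{sR'}+3\omega\eta_1\sqrt n\le(2\sqrt s+\omega)\sqrt{R'}.$$

Therefore $H(\theta^{(3)})\le(2\sqrt s+243s\rho^2)\sqrt{\lambda R}\le\sqrt R$.

If $\kappa=1$, then $\theta^{(3)}\in\Theta_s$. Otherwise $M^{(3)}\ge\frac23(1-s)M^0$ and $q^{(3)}\ge0.9q^0$. In both cases $\theta^{(3)}\in\mathcal B^+(R)$. The three maps are injective, and the two powers of $\kappa$ cancel. So prior mass is multiplied by at least $(s/e^2)^W$, and $500e^2<4000$. ∎

In the balanced setting, let $\bar a_i$ be the average prediction in labeled class $i$, and let $\hat q$ be the average over $\mathcal U$. Let $\nu_{\mathcal L}$ be the posterior given the labeled data alone. Under $\nu_{\mathcal L}$, the vector $p$ is uniform and $M_{i*}\sim\mathrm{Dirichlet}(\mathbf 1+m\bar a_i)$, all independently.

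**Lemma S4.** *In the balanced setting, suppose that $\hat q$ and $\bar a_1$ vanish on a set $S$ of $l$ coordinates, where $2\le l\le C-2$. For $\beta_1,\beta\in(0,1]$, let $\mathcal E$ be the set on which $p_1\ge\beta_1$ and at least $g$ of $p_2,\dots,p_C$ are at least $\beta$. Then*

$$\nu(\mathcal E)\le\Big(\frac{64m}{\beta_1}\Big)^C\Big(\frac{2m}{N\beta}\Big)^{(l-1)g}\exp\{mD_{KL}(\bar a_1\|\hat q)\}.$$

*Proof.* We may assume the divergence is finite. Put $k=C-l$, $\tau=2m/N$ and $U=\prod_{j\notin S}q_j^{N\hat q_j}$. Writing $E_{\mathcal L}$ for integration against $\nu_{\mathcal L}$, we have $\nu(\mathcal E)=E_{\mathcal L}(U1_{\mathcal E})/E_{\mathcal L}U$.

Let $x_i=\sum_{j\in S}M_{ij}$ and $P=(M_{1j})_{j\notin S}/(1-x_1)$. Under $\nu_{\mathcal L}$, the variable $x_1\sim\mathrm{Beta}(l,k+m)$ is independent of $P$. The density of $P$ is $f_0\exp\{-mD_{KL}(\bar a_1\|P)\}$ for a constant $f_0$. Put $B=\int\prod_{j\notin S}P_j^{N\hat q_j}\,dP$, where the integral is over the simplex.

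*The denominator.* We use $q_j\ge p_1(1-x_1)P_j$ for $j\notin S$. The beta moments satisfy

$$E_{\mathcal L}\,p_1^N=\frac{N!\,(C-1)!}{(N+C-1)!}\ge\frac{(C-1)!}{(2N)^{C-1}},\qquad E_{\mathcal L}(1-x_1)^N=\prod_{i=0}^{l-1}\frac{k+m+i}{k+m+i+N}\ge\Big(\frac\tau4\Big)^l.$$

The integral over $P$ is $f_0B$ times the mean of $\exp\{-mD_{KL}(\bar a_1\|P)\}$ under the Dirichlet law with parameters $(1+N\hat q_j)_{j\notin S}$. Under that law, $1/P_j$ has mean $(N+k-1)/(N\hat q_j)$ when $\hat q_j>0$. By Jensen's inequality, the divergence then has mean at most $D_{KL}(\bar a_1\|\hat q)+k/N$. Since $mk\le N$, a second use of Jensen's inequality gives

$$E_{\mathcal L}U\ge f_0B\,\frac{(C-1)!}{(2N)^{C-1}}\Big(\frac\tau4\Big)^l\exp\{-mD_{KL}(\bar a_1\|\hat q)-1\}. \tag{S3}$$

*The numerator.* Fix every variable except $P$, and let $z=\sum_ip_ix_i$. The probability vector $(q_j)_{j\notin S}/(1-z)$ equals $\omega P$ plus a fixed vector, where $\omega=p_1(1-x_1)/(1-z)$. Changing variables to this vector bounds the conditional mean of $U$ by

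$$f_0B\,\omega^{-(k-1)}(1-z)^N\le f_0B\,\{p_1(1-x_1)\}^{-(k-1)}\prod_ie^{-Np_ix_i}.$$

Since $m\ge C$, the $\mathrm{Beta}(l,k+m)$ density is at most $(2m)^lx^{l-1}(1-x)^{k-1}/(l-1)!$. Hence

$$E_{\mathcal L}\big[(1-x_1)^{-(k-1)}e^{-Np_1x_1}\mid p\big]\le(\tau/p_1)^l.$$

For $i\ge2$ we have $x_i\sim\mathrm{Beta}(l+c_i,k+m-c_i)$ for some $c_i\in[0,m]$. This law is stochastically at least as large as that of $x_1$, because the density ratio is nondecreasing. So

$$E_{\mathcal L}[e^{-Np_ix_i}\mid p]\le F(p_i),\qquad\text{where } F(y)=\min\{1,(\tau/y)^l\}.$$

Since $l\ge2$, we have $\int_0^\infty F\le2\tau$ and $\int_\beta^\infty F\le\tau(\tau/\beta)^{l-1}$. The vector $(p_2,\dots,p_C)$ has density $(C-1)!$, and there are at most $2^{C-1}$ choices of the $g$ indices. Therefore

$$E_{\mathcal L}(U1_{\mathcal E})\le f_0B\,(C-1)!\,\tau^l\,(4\tau/\beta_1)^{C-1}(\tau/\beta)^{(l-1)g}.$$

Divide by (S3) and use $e\,4^l(16m/\beta_1)^{C-1}\le(64m/\beta_1)^C$. ∎

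**Proof of Proposition 1.** Part (i) uses the device of shrinking a convex set toward a point, as in Blum and Kalai (1999). Compton et al. (2026) use a related convexity argument to bound local Hellinger entropy for mixtures.

Treat $\eta=(M,q)$ as a free point of the product $\mathcal K$ of $C+1$ simplices, which has dimension $d=C^2-1$. Both $\Lambda$ and $\phi=H^2$ are convex on $\mathcal K$ and vanish at $\eta^0=(M^0,q^0)$. For $x,y\ge0$ we have

$$|\sqrt x-\sqrt y|\le(2+\sqrt2)\,\big|\sqrt{(x+y)/2}-\sqrt y\big|.$$

Together with the triangle inequality and joint convexity, this gives, for all $\eta,\zeta\in\mathcal K$,

$$\phi(\eta)\le12\,\phi\Big(\frac{\eta+\eta^0}2\Big)\le24\,\phi\Big(\frac{\eta+\zeta}2\Big)+12\,\phi(\zeta). \tag{S4}$$

Let $\mathcal K'=\eta^0+(\mathcal K-\eta^0)/8$, and define the Lebesgue integrals

$$Z=\int_{\mathcal K}e^{-\Lambda/2+\phi/4},\quad Y=\int_{\mathcal K'}e^{-\Lambda/4-\phi/8},\quad I=\int_{\mathcal K}e^{-\phi/4},\quad I'=\int_{\mathcal K'}e^{-2\phi}.$$

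Convexity of $\phi$ gives $I'\ge8^{-d}I$, and Lemma S1 gives $EZ\le I$. By Cauchy–Schwarz,

$$(I')^2\le Y\int_{\mathcal K'}e^{\Lambda/4+\phi/8-4\phi}.$$

On $\mathcal K'$, Lemma S1 and Jensen's inequality give $Ee^{\Lambda/4}\le e^{3\phi/2}$. So the last integral has mean at most $I'$, and $E(1/Y)\le1/I'\le8^d/I$.

Now restrict the integral $Z$ to $(\eta+\mathcal K')/2$. Convexity of $\Lambda$ and (S4) give, for every $\eta$,

$$Z\ge2^{-d}e^{\phi(\eta)/96-\Lambda(\eta)/4}\,Y.$$

Hence

$$E\sup_\eta e^{\phi(\eta)/192-\Lambda(\eta)/8}\le\{2^d\,EZ\;E(1/Y)\}^{1/2}\le4^d.$$

Markov's inequality and $8\log4<12$ prove (i).

We next derive a bound for any prior. Let $\Pi(\mathcal B^+(R_0))>0$, and let $\bar\Lambda$ be the prior average of $\Lambda$ over $\mathcal B^+(R_0)$. Jensen's inequality and Lemma S1 give $Ee^{\bar\Lambda}\le e^{6R_0}$. So $\bar\Lambda\le6R_0+t$ with probability at least $1-e^{-t}$. Also $\int e^{-\alpha\Lambda}d\Pi\ge\Pi(\mathcal B^+(R_0))e^{-\alpha\bar\Lambda}$. Combining this with (i), we find that with probability at least $1-2e^{-t}$, for all measurable $\mathcal E$,

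$$\nu(\mathcal E)\le\frac{e^{\alpha(12C^2+6R_0+9t)}}{\Pi(\mathcal B^+(R_0))}\int_{\mathcal E}e^{-\alpha H^2/24}\,d\Pi. \tag{S5}$$

For (ii), note that

$$4H^2/N\ge\|q-q^0\|_2^2+\mathrm{tr}(\Delta'G\Delta)/N.$$

The right side converges uniformly to a continuous function whose zero set is $\mathcal I$. By compactness there is $c>0$ such that, for large $N$, we have $H^2\ge cN$ outside the $\epsilon$-neighborhood of $\mathcal I$. Part (i) with $t=2\log N$ and the Borel–Cantelli lemma give the first claim.

The set $\Theta_s=\{\theta\in\Theta:\theta\ge(1-s)\theta^0\}$ is a neighborhood of $\theta^0$ in $\Theta$, so it has positive prior mass. The second claim follows from (S2) and (S5), with the same $t$ and a small fixed $s$. ∎

**Proof of Theorem 2.** Split $\Theta$ into the shells $(k-1)W\le H^2<kW$. By Lemma S3 and $W\ge1$,

$$\frac{\int e^{-\alpha H^2/48}\,d\Pi}{\Pi(\mathcal B^+(W))}\le\sum_{k\ge1}\big(4000\rho^2k\,e^{-\alpha(k-1)/48}\big)^W\le(K_1\rho^2)^W,$$

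where $K_1=4000\sum_{k\ge1}ke^{-\alpha(k-1)/48}$. Then (S5) with $R_0=W$ gives

$$\nu(H^2>R)\le(K_1\rho^2)^W\exp\{\alpha(18W+9t-R/48)\}.$$

Since $W\le2AC^2$ and $\rho\ge1$, this is at most $e^{-t}$ when $K$ is large enough in terms of $\alpha$. Lemma S2 gives the bounds on $M$ and $p$. ∎

**Proof of Theorem 3.** Let $k=\lfloor C/2\rfloor$ and $l=C-k$. Let $w$ be the uniform probability vector on $\{2,\dots,k\}$, and let $u=(e_1+w)/2$. Take

$$M^0=\sigma I+(1-\sigma)\mathbf 1u',\qquad p^0=(1-\epsilon)e_1+\epsilon w.$$

This matrix is nonsingular, and $M^{0\prime}\delta=\sigma\delta$ whenever $\mathbf 1'\delta=0$. Both $M^0_{1*}$ and $q^0=\sigma p^0+(1-\sigma)u$ vanish on $S=\{k+1,\dots,C\}$. Almost surely, so do $\bar a_1$ and $\hat q$.

Suppose $\|p-p^0\|_1\le\epsilon/4$. Then $p_1\ge1/4$, and fewer than $(k-1)/2$ of $p_2,\dots,p_k$ are below $\beta=\epsilon/\{2(k-1)\}$. So Lemma S4 applies with $g=\lceil k/2\rceil$. For $C\ge4$ we have $(l-1)g\ge C^2/16$. Also $2m/(N\beta)\le e^{-L}$, and $L>0$ by (3). Thus

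$$\log\nu(\|p-p^0\|_1\le\epsilon/4)\le C\log(256m)-C^2L/16+mD_{KL}(\bar a_1\|\hat q). \tag{S6}$$

It remains to bound the divergence. Write $\|x\|^2=\sum_{j\le k}x_j^2/q_j^0$. We have $q_1^0\ge1/2$ and $q_j^0\ge1/\{4(k-1)\}$ for $2\le j\le k$. Since $M^0_{1*}-q^0=\sigma\epsilon(e_1-w)$, it follows that $\|M^0_{1*}-q^0\|^2\le6\sigma^2\epsilon^2$ and $M^0_{1*}\le2q^0$.

A variable with values in $[0,1]$ has variance at most its mean. Hence

$$V=\|\bar a_1-M_{1*}^0\|^2+\|\hat q-q^0\|^2\quad\text{satisfies}\quad EV\le3k/m.$$

By Chebyshev's inequality, $\hat q\ge q^0/2$ except with probability at most $16k^2/N\le4n/N\le e^{-L}$. When $\hat q\ge q^0/2$,

$$mD_{KL}(\bar a_1\|\hat q)\le2m\|\bar a_1-\hat q\|^2\le36m\sigma^2\epsilon^2+6mV.$$

By Markov's inequality, $6mV\le C^2L/64$ except with probability at most $576/(CL)$. Substituting these bounds and (3) into (S6) proves the theorem.

We also verify the choice of $\epsilon$ stated after the theorem. There $C\log N\ge256\log(256m)$, which with $m\ge C\ge4$ gives $\epsilon\ge2/\sqrt n$. Since $N\ge n^2$, we get $L\ge(\log N)/4$. Each term on the left of (3) is at most $C^2(\log N)/256$, so (3) holds. ∎

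**Proof of Theorem 1.** Put $x=\log(N/n)$, so that $x\to\infty$. If (2) holds, apply Theorem 2 with $A=1$, $\rho\le1+N/n$ and $t=x$. The resulting radius is $O(\sigma_0^{-1}\sqrt{C^2x/m})$, which tends to zero.

If (2) fails, then $m\le BC^2x$ along a subsequence, for some constant $B$. Fix $\epsilon\le1/2$ with $36B\epsilon^2\le1/100$, and take $\sigma=\sigma_0$. Then $L/x\to1$, and

$$C\log(256m)\le C\log(256BC^2x)=o(C^2x).$$

So (3) eventually holds along the subsequence, and Theorem 3 applies. ∎

**Proof of Corollary 1.** (i) Any Dirichlet density is at least a constant multiple of the one obtained by raising all hyperparameters below one to one. By (S2) with $s=1/\{4(n+N)\}$, we get $\Pi(\mathcal B^+(1))\ge c_1N^{-c_2}$ for positive constants $c_1,c_2$. Apply (S5) with $R_0=1$ and $t=\log N$, and then Lemma S2.

(ii) In Theorem 2 we have $\rho=O(N/n)$ always, and $\rho=O(1)$ if $q_*>0$.

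(iii) Relabel the classes so that $p_1^0,p_2^0>0$, and let $S$ be the zero set of $q^0$. The first two rows of $M^0$ vanish on $S$. They differ because $\sigma>0$, so $|S|\le C-2$. With probability tending to one,

$$D_{KL}(\bar a_1\|\hat q)\le\log\big(2/\min_{j\notin S}q_j^0\big).$$

Lemma S4 with $g=1$ then gives $\nu(p_1\ge p_1^0/2,\ p_2\ge p_2^0/2)\le e^{c_3m}/N$, where $c_3$ depends only on $\theta^0$. Take $c=1/c_3$. Since $m\le n/4$, the bound is at most $N^{-3/4}$. ∎

**Proof of Theorem 4.** We have $\tilde\nu(d\theta)\propto e^{-mD_{KL}(\hat q\|q)}\,\nu_{\mathcal L}(d\theta)$. Suppose that $s=C/m\to0$, and put $\pi_0=s^C(1-s)^m=e^{-o(m)}$. All the following bounds are uniform in the data distribution.

Under $\nu_{\mathcal L}$, row $i$ has density proportional to $e^{-mD_{KL}(\bar a_i\|x)}$. This function is at least $(1-s)^m$ on the set $\{x\ge(1-s)\bar a_i\}$, which has uniform probability $s^{C-1}$. By Pinsker's inequality, the set

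$$\mathcal E=\{\|q-\hat q\|_1>\epsilon\}\cup\{\max_i\|M_{i*}-\bar a_i\|_1>\epsilon\}$$

therefore has unnormalized $\tilde\nu$-mass at most $(C+1)e^{-m\epsilon^2/2}/\pi_0$.

To bound the normalizing constant, restrict to $p\ge(1-s)p^0$ and use Jensen's inequality. The constant is at least $\pi_0e^{-mV}$, where $V=E_{\mathcal L}D_{KL}(\hat q\|M'p^0)\ge0$. Independence of the two samples and convexity give

$$EV\le ED_{KL}(\hat q\|q^0)+\sum_ip_i^0\,E\,E_{\mathcal L}D_{KL}(M_{i*}^0\|M_{i*}).$$

The first term is at most $C/N$. For the second, fix $i,j$ with $\mu=M_{ij}^0>0$, and let $X=m\bar a_{ij}$. The bounds $\log y-1/y\le\psi(y)\le\log y$ for the digamma function give

$$-E_{\mathcal L}\log M_{ij}=\psi(m+C)-\psi(X+1)\le\log\frac{m+C}{X+1}+\frac1{X+1}.$$

Since $z^a\le1-a(1-z)$ for $a,z\in[0,1]$,

$$E\frac1{X+1}=\int_0^1Ez^X\,dz\le\int_0^1e^{-m\mu(1-z)}\,dz\le\frac1{m\mu}.$$

By Jensen's inequality, $E\,E_{\mathcal L}\log(\mu/M_{ij})\le C/m+1/(m\mu)$. Multiplying by $\mu$ and summing over $j$ yields $EV\le C/N+2C/m\to0$. Hence $\tilde\nu(\mathcal E)\to0$ in probability.

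By Hoeffding's inequality and a union bound over sign vectors, $\hat q$ and all the $\bar a_i$ are within $\epsilon$ of their means in $\ell_1$, except with probability at most $(C+1)2^Ce^{-m\epsilon^2/2}\to0$. On this event, Lemma S2 gives $\sigma_0\|p-p^0\|_1\le4\epsilon$ outside $\mathcal E$. This proves the first statement.

For the second, let $d=\lfloor(C-1)/2\rfloor$ and $\gamma=\sqrt{d/(4m)}$. Split the coordinates $2,\dots,2d+1$ into $d$ pairs, and give each pair a sign $v=\pm1$. Define probability vectors $u$ and $w$, zero elsewhere, whose entries on that pair are

$$\frac{(1+v\gamma,\ 1-v\gamma)}{2d}\qquad\text{and}\qquad\frac{(1-v\gamma/2,\ 1+v\gamma/2)}{2d}.$$

Take categorical predictions with $M^0_{1*}=(e_1+u)/2$, $M^0_{i*}=e_i$ for $i\ge2$, and $p^0=(e_1+w)/2$. For every vector $x$,

$$\|M^{0\prime}x\|_1\ge\max\Big\{|x_1|/2,\ \sum_{i\ge2}|x_i|\Big\}\ge\|x\|_1/3,$$

so $\sigma\ge\sigma_0$.

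The vector $q^0=(e_1+u+2w)/4$ does not depend on the signs, so only the $m$ labeled cases of class 1 carry information about them. Changing one sign changes the law of the data by at most $m\gamma^2/d=1/4$ in $h^2$, and hence by at most $1/2$ in total variation. It moves $p^0$ by $\gamma/(2d)$ in $\ell_1$ on the corresponding pair.

Averaged over the signs, any estimator therefore has expected error at least $\gamma/(8d)$ on each pair, and at least $\gamma/8$ in total. The mean of a uniformly consistent distribution has maximal risk tending to zero. This forces $\gamma\to0$, that is, $n/C^2\to\infty$. ∎
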